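\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{thmlw}{The Loomis--Whitney inequality}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{counterex}{Counterexample}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IG}{\mathrm{IG}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\supp}{supp}

\title[The Critical Dimension for Completeness]{The Critical Dimension for
  Completeness of Integrated Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  The Integrated Gradients (IG) attributions of a Lipschitz function
  of $n\geq 3$ variables can be well defined and still fail to add up
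  to the change in its value.  We prove that, for a given baseline,
  the inputs where this happens form a set of dimension at most
  $n-\frac{2}{n-2}$, and that this bound is attained for every $n$.
  The result comes from a Gradient Theorem that uses only partial
  derivatives and has one exceptional set for all paths.  We also show
  that $n-\frac{2}{n-1}$ is the largest possible dimension of the set
  where a directional derivative disagrees with the partial
  derivatives.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Integrated Gradients}

Let $F:\R^n\to\R$ be the function computed by a model, $p$ a baseline,
and $q$ an input.  The Integrated Gradients (IG) method
\cite{sundararajan} credits the $i$-th feature with the amount
\begin{equation}\label{e:ig}
  \IG_i=(q_i-p_i)\int_0^1 \partial_iF\bigl(p+t(q-p)\bigr)\,dt\,.
\end{equation}
Only partial derivatives appear in this formula.  We write $D_F$ for
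the set of points where all $n$ of them exist, and
$\nabla F=(\partial_1F,\dots,\partial_nF)$ on that set.  This notation
does not mean that $F$ is differentiable there.  For Lipschitz $F$ we
distinguish two properties.

\begin{itemize}
\item IG is \emph{defined} if $p+t(q-p)\in D_F$ for almost every
  $t\in[0,1]$.
\item IG is \emph{complete} if, in addition,
  $\sum_i\IG_i=F(q)-F(p)$.
\end{itemize}

Completeness is what allows the attributions to be read as shares of
the output.  It is the straight line case of the Gradient Theorem
\begin{equation}\label{e:grad}
  \int_0^1\nabla F(\gamma(t))\cdot\gamma'(t)\,dt
  =F(\gamma(1))-F(\gamma(0))\,.
\end{equation}

\subsection{Completeness and the Chain Rule}

\subsubsection{Completeness}

In \cite{sundararajan}, completeness is asserted for continuous
functions that are differentiable almost everywhere.  Lerma and Lucas
\cite{lerma} pointed out that this hypothesis is too weak.  They proved
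(\ref{e:grad}) for Lipschitz $F$ and smooth $\gamma$, under the premise
that $F$ is (totally) differentiable at $\gamma(t)$ for almost every
$t$.  They motivate the premise with $\max(x_1,x_2)$ on the diagonal,
where IG is not even defined.

This leaves the case in which IG is defined but the premise fails.
The case matters because the later axiomatic treatments
\cite{lundstrom22,lundstrom23} define path methods whenever the partial
derivatives exist almost everywhere on the path.  That domain is too
large for completeness.  The median of three equal numbers does not
react to a change in one of them, so $\nabla\med=0$ on the diagonal of
$\R^3$.  With $p=(0,0,0)$ and $q=(1,1,1)$ all attributions are zero,
while the output has grown by one.  We ask how large the set of such
failures can be.

\subsubsection{The Chain Rule}

The underlying question is the validity of
$(F\circ\gamma)'=\nabla F(\gamma)\cdot\gamma'$ for Lipschitz $F$.
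Marcus and Mizel \cite{marcus} proved this rule when the
non-differentiability set of $F$ meets every curve in length zero.
Leoni and Morini \cite{leoni} showed that this condition is necessary
if the rule is to hold in every coordinate system.  They also treated
a fixed coordinate system in the plane, and we do not regard the case
$n\leq2$ of Theorem~\ref{t:grad} below as new.  Other chain rules
replace $\nabla F$ with a different object, such as a tangential
derivative \cite{ambrosio} or a conservative field
\cite{bolte,traore}.  Conservative fields describe backpropagation,
whose output at a kink depends on the implementation and need not
consist of partial derivatives.

As for the size of the set of failures, the best general result we
know is that it is $\sigma$-porous.  Indeed, outside a $\sigma$-porous
set, existence of the partial derivatives of a Lipschitz function
implies differentiability (Bessis and Clarke \cite{bessis}, Preiss and
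Zaj\'{\i}\v{c}ek \cite{preiss}).  Such sets have measure zero but can
have dimension $n$.  No bound smaller than $n$ can be obtained by
proving differentiability, as Counterexample~\ref{c:diff} shows.

\subsubsection{The Critical Dimension}

We prove that the chain rule nevertheless fails only on a set of
dimension at most
\[
  d_n=n-\frac{2}{n-2}\qquad(n\geq3)\,,
\]
which depends on $F$ but not on the path (Theorem~\ref{t:grad}).  For
a fixed baseline, $d_n$ is exactly the largest possible dimension of
the set of inputs where IG is defined and not complete
(Theorem~\ref{t:ig}).  The first values are $d_3=1$, $d_4=3$, and
$d_5=13/3$.  From $n=5$ on, the set of failures can have larger
dimension than a hypersurface.

The exponent has an explanation in terms of error-correcting codes.  A
function that grows along a path, while all its partial derivatives
vanish there, recovers the time from the position even after one
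coordinate has been corrupted.  Thus it decodes a code that corrects
one error, and the median decodes the threefold repetition code.  In
such a code any $n-2$ symbols determine the message, so the redundancy
is at least $2/(n-2)$ times the length of the message.  This ratio is
the codimension above.  Our upper bound uses the Loomis--Whitney
inequality to make the count precise.  Our examples adapt Chinese
remainder codes (see \cite{goldreich}) to Cantor sets.

\section{Main Results}

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_n$ for the
standard basis, and $\one=(1,\dots,1)$.  For $i\neq j$, the map
$\pi_{ij}:\R^n\to\R^{n-2}$ deletes coordinates $i$ and $j$.  We use
freely Rademacher's theorem, Lebesgue's density theorem, Frostman's
lemma and elementary properties of dimension (see \cite{mattila}).  We
also use that a real Lipschitz function on a subset of $\R^n$ extends
to $\R^n$ with the same constant.  In particular, we lose nothing by
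taking $F$ to be defined on all of $\R^n$.

For a bounded set $A$, let $N(A,\rho)$ be the least number of sets of
diameter at most $\rho$ that cover $A$.  Up to a factor depending on
the ambient dimension, this is the number of cubes of the grid of mesh
$\rho$ that meet $A$.  The \emph{upper box dimension} of $A$ is
$\limsup_{\rho\to0}\log N(A,\rho)/\log(1/\rho)$.  It does not change
when $A$ is replaced with its closure.

\begin{definition}
  For $n\geq4$, a subset of $\R^n$ is \emph{thin} if it is covered by
  countably many compact sets, each of upper box dimension strictly
  less than $d_n$.  A subset of $\R^3$ is thin if it is covered by
  countably many Lipschitz images of $[0,1]$.  For $n\leq2$ only the
  empty set is thin.
\end{definition}

For $n\geq3$, thin sets have Hausdorff and packing dimension at most
$d_n$.  For $n\geq4$ their $d_n$-dimensional Hausdorff measure is
zero.

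\begin{definition}
  A point $x\in D_F$ is \emph{exceptional} if there is $\tau\in\R^n$
  such that, for every $i$, as $(s,h)\to(0,0)$,
  \begin{equation}\label{e:exc}
    F(x+s\tau+he_i)=F(x)+\nabla F(x)\cdot(s\tau+he_i)+s+o(|s|+|h|)\,.
  \end{equation}
  We denote the set of exceptional points by $X_F$.
\end{definition}

The term $s$ records that the derivative in direction $\tau$ is not
the one predicted by the partial derivatives.  We first show that a
failure of the chain rule almost always has this form.

\begin{prop}\label{p:path}
  Let $F:\R^n\to\R$ be Lipschitz and $\gamma:[0,1]\to\R^n$ absolutely
  continuous.  For almost every $t$ with $\gamma(t)\in D_F$, either
  \begin{equation}\label{e:chain}
    (F\circ\gamma)'(t)=\nabla F(\gamma(t))\cdot\gamma'(t)\,,
  \end{equation}
  or else $\gamma(t)\in X_F$ and $\gamma'(t)$ has at least three
  nonzero coordinates.
\end{prop}

\begin{proof}
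  For $a\in\mathbb{Q}^n$ and positive rationals $\eta,r$, let
  $T(a,\eta,r)$ be the closed set of times $t$ such that
  \[
    |F(\gamma(t)+he_i)-F(\gamma(t))-a_ih|\leq\eta|h|
    \quad\text{for all $i$ and all $|h|\leq r$.}
  \]
  There are countably many of these sets.  So almost every $t\in(0,1)$
  is a density point of each one that contains it, and is also a point
  of differentiability of $\gamma$ and $F\circ\gamma$.  Fix such a $t$
  with $x=\gamma(t)\in D_F$, and put $v=\gamma'(t)$.

  Given a rational $\eta>0$, we have $t\in T=T(a,\eta,r)$ for some $a$
  and $r$, and then $|a_i-\partial_iF(x)|\leq\eta$.  By density, for
  small $s$ there is $s'=s+o(|s|)$ with $t+s'\in T$.  Since
  $\gamma(t+s')=x+sv+o(|s|)$ and $F$ is Lipschitz,
  \[
    F(x+sv+he_i)=F(\gamma(t+s')+he_i)+o(|s|)
  \]
  uniformly in $h$.  Using $t+s'\in T$ we get, for $|h|\leq r$,
  \[
    \bigl|F(x+sv+he_i)-F(x)-s\,(F\circ\gamma)'(t)-h\,\partial_iF(x)\bigr|
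    \leq2\eta|h|+o(|s|)\,.
  \]
  As $\eta$ is arbitrary, the left side is $o(|s|+|h|)$.  If
  $\kappa=(F\circ\gamma)'(t)-\nabla F(x)\cdot v$ is not zero, this is
  (\ref{e:exc}) with $\tau=v/\kappa$.

  Finally, any $\tau$ satisfying (\ref{e:exc}) has at least three
  nonzero coordinates.  Otherwise we could write $\tau=ce_i+c'e_j$,
  and (\ref{e:exc}) would give two expansions of $F$ at the point
  $x+s\tau-sce_i=x+sc'e_j$ that differ by $s+o(|s|)$.
\end{proof}

To bound $X_F$ we need the following classical inequality.

\begin{thmlw}
  If $n\geq3$ and $A\subseteq\mathbb{Z}^n$ is finite, then
  \[
    (\#A)^{\binom{n-1}{2}}\leq\prod_{i<j}\#\pi_{ij}(A)\,.
  \]
\end{thmlw}

\begin{proof}
  See \cite{loomis}, or the product theorem of \cite{chung}.  Each
  coordinate is retained by exactly $\binom{n-1}{2}$ of the
  projections.
\end{proof}

Applied to grid cubes, it gives for bounded $A\subseteq\R^n$
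\begin{equation}\label{e:lw}
  N(A,\rho)^{\binom{n-1}{2}}\leq C_n\prod_{i<j}N(\pi_{ij}(A),\rho)\,.
\end{equation}
The next lemma is the source of the exponent.  Note that
$d_n-1=n(n-3)/(n-2)$.

\begin{lem}\label{l:exact}
  Let $n\geq4$, $M\geq1$ and $\tau\in\R^n$.  Suppose that a nonempty
  compact set $Z\subseteq\R^n$ satisfies
  \begin{equation}\label{e:code}
    |s|\leq M\,|\pi_{ij}(z-z'-s\tau)|
    \quad\text{for all $z,z'\in Z$, $s\in\R$, $i\neq j$.}
  \end{equation}
  Then $N(Z,\rho)=o(\rho^{-\alpha})$ as $\rho\to0$, where
  $\alpha=d_n-1$.
\end{lem}

\begin{proof}
  Fix $i\neq j$ and put $\bar\tau=\pi_{ij}(\tau)$.  Taking $z=z'$ in
  (\ref{e:code}) shows that $\bar\tau\neq0$.  Write the points of
  $\R^{n-2}$ as $w+u\bar\tau$, with $w$ in the $(n-3)$-dimensional
  space $W=\bar\tau^{\perp}$.  For two points of $\pi_{ij}(Z)$,
  inequality (\ref{e:code}) with $s=u-u'$ says that
  $|u-u'|\leq M|w-w'|$.  Hence $\pi_{ij}(Z)$ lies on the graph
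  $\{w+\varphi(w)\bar\tau\}$ of an $M$-Lipschitz function
  $\varphi:W\to\R$, and $N(\pi_{ij}(Z),\rho)=O(\rho^{3-n})$.  Since
  $\binom n2/\binom{n-1}2=n/(n-2)$, inequality (\ref{e:lw}) gives
  \begin{equation}\label{e:bigo}
    N(Z,\rho)=O(\rho^{-\alpha})\,.
  \end{equation}

  To improve this, fix $\sigma\in(0,1)$.  Call a grid cube
  $Q\subseteq\R^{n-2}$ of mesh $\rho<1$ that meets $\pi_{ij}(Z)$
  \emph{flat} if $Q\cap\pi_{ij}(Z)$ lies within $\sigma\rho$ of an
  affine hyperplane.  We claim that only $o(\rho^{3-n})$ of these
  cubes are not flat.

  Let $V\subseteq W$ be a ball containing the $1$-neighborhood of the
  orthogonal projection of $\pi_{ij}(Z)$ to $W$.  Call $w\in V$
  \emph{good} if $\varphi$ is differentiable at $w$ and the graph over
  the ball of center $w$ and radius $(\sqrt n+1)\rho$ lies within
  $\sigma\rho$ of its tangent hyperplane at $w$.  By Rademacher's
  theorem and dominated convergence, the measure of the set of points
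  of $V$ that are not good tends to $0$ with $\rho$.  For each
  non-flat $Q$ choose a point
  $w_Q+\varphi(w_Q)\bar\tau\in Q\cap\pi_{ij}(Z)$.  The ball of center
  $w_Q$ and radius $\rho$ contains no good point, since the tangent
  hyperplane at such a point would make $Q$ flat.  These balls have
  bounded overlap because $\varphi$ is Lipschitz.  Comparing volumes
  proves the claim.

  Let $Z'$ consist of the points of $Z$ that project into a non-flat
  cube for at least one pair $i,j$.  Apply (\ref{e:lw}) to the part of
  $Z'$ associated with each pair.  One factor is $o(\rho^{3-n})$ and
  the others are $O(\rho^{3-n})$, so $N(Z',\rho)=o(\rho^{-\alpha})$.
  Since $\sigma$ is fixed, also $N(Z',\sigma\rho)=o(\rho^{-\alpha})$.

  Now let $Q\subseteq\R^n$ be a grid cube of mesh $\rho$ that meets
  $Z\setminus Z'$.  All its projections are flat.  So for each pair
  $i,j$ there is a unit vector $\nu\in\R^n$ with $\nu_i=\nu_j=0$ such
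  that $\nu\cdot z$ varies by at most $2\sigma\rho$ on $Z\cap Q$.  We
  choose three of these vectors in turn, and let $i_k$ be the index of
  a coordinate of $\nu^k$ of largest absolute value.  The vector
  $\nu^1$ is arbitrary, $\nu^2$ vanishes at $i_1$, and $\nu^3$
  vanishes at $i_1$ and $i_2$.  The matrix
  $(\nu^k_{i_l})_{k,l\leq3}$ is triangular, with diagonal entries at
  least $n^{-1/2}$ in absolute value.  Therefore two points of
  $Z\cap Q$ that agree to within $\sigma\rho$ in the other $n-3$
  coordinates are at distance $O(\sigma\rho)$.  It follows that
  $N(Z\cap Q,\sigma\rho)\leq C\sigma^{3-n}$, with $C$ depending only
  on $n$.

  Combining these estimates with (\ref{e:bigo}) we obtain
  \[
    \limsup_{\rho\to0}\,(\sigma\rho)^{\alpha}N(Z,\sigma\rho)
    \leq C'\sigma^{\alpha-(n-3)}\,,
  \]
  where $C'$ does not depend on $\sigma$.  The left side does not
  depend on $\sigma$ either, and $\alpha>n-3$ for $n\geq4$.  Let
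  $\sigma\to0$.
\end{proof}

By compactness the lemma survives a small error.

\begin{lem}\label{l:approx}
  For $n\geq4$ and $M\geq1$ there is $\delta\in(0,\frac12)$ with the
  following property.  Let $|\tau|\leq M$, let $A$ be a nonempty subset
  of the closed unit ball, and let $u:A\to[-M,M]$ satisfy
  \[
    |u(x)-u(y)-s|\leq M\,|\pi_{ij}(x-y-s\tau)|+\delta
  \]
  for all $x,y\in A$, $|s|\leq1/\delta$ and $i\neq j$.  Then
  $N(A,\rho)\leq\frac12\rho^{-d_n}$ for some
  $\rho\in[\delta,\frac12]$.
\end{lem}

\begin{proof}
  Otherwise there are counterexamples $(\tau_k,A_k,u_k)$ with
  $\delta_k\to0$.  Along a subsequence, $\tau_k\to\tau$ and the
  closures of the graphs of the $u_k$ converge in the Hausdorff metric
  to a compact set $\Gamma\subseteq\R^n\times[-M,M]$.  For
  $(x,u),(x',u')\in\Gamma$ and all real $s$ we have
  $|u-u'-s|\leq M|\pi_{ij}(x-x'-s\tau)|$.  Replacing $s$ with
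  $s+u-u'$ shows that $Z=\{x-u\tau:(x,u)\in\Gamma\}$ satisfies
  (\ref{e:code}).

  The projection $A$ of $\Gamma$ to $\R^n$ lies in $Z+[-M,M]\tau$, so
  $N(A,\rho)=o(\rho^{-d_n})$ by Lemma~\ref{l:exact}.  Fix
  $\rho\leq\frac12$ with $N(A,\rho/2)\leq\frac12\rho^{-d_n}$.  For
  large $k$ we have $\delta_k\leq\rho$, and $A_k$ lies within $\rho/4$
  of $A$.  Then $N(A_k,\rho)\leq N(A,\rho/2)$, a contradiction.
\end{proof}

\begin{prop}\label{p:piece}
  For $n\geq3$ and $M\geq1$ there is
  $\varepsilon=\varepsilon(n,M)>0$ with the following property.  Let
  $G:\R^n\to\R$ be $M$-Lipschitz, $|\tau|\leq M$ and $r>0$.  Let $P$ be
  the set of points $x$ such that
  \begin{equation}\label{e:piece}
    |G(x+s\tau+he_i)-G(x)-s|\leq\varepsilon(|s|+|h|)
  \end{equation}
  for all $i$ and all $|s|,|h|\leq r$.  Then $P$ is thin.  If
  $n\geq4$, every bounded subset of $P$ has upper box dimension less
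  than $d_n$.
\end{prop}

\begin{proof}
  Let $x,y\in P$, $i\neq j$, and $|x-y|+M|s|\leq r$.  Put
  $w=x-y-s\tau$.  The points $x-w_ie_i$ and $y+s\tau+w_je_j$ are at
  distance $|\pi_{ij}(w)|$.  Estimating $G$ at both of them with
  (\ref{e:piece}) gives
  \begin{equation}\label{e:key}
    |G(x)-G(y)-s|\leq M\,|\pi_{ij}(x-y-s\tau)|
    +3\varepsilon\bigl(|x-y|+M|s|\bigr)\,.
  \end{equation}

  Case $n=3$.  Take $\varepsilon=1/(54M^3)$, and assume that $P$ is not
  empty.  Each $\pi_{ij}$ retains a single coordinate $k$.  With $x=y$,
  inequality (\ref{e:key}) gives $|\tau_k|\geq1/(2M)$.  Now suppose
  $|x-y|\leq r/(3M^2)$ and take $s=(x_k-y_k)/\tau_k$.  Then
  $|x-y|+M|s|\leq3M^2|x-y|\leq r$, and the first term on the right of
  (\ref{e:key}) vanishes.  Hence
  \[
    |x_k-y_k|\leq M|s|\leq M|G(x)-G(y)|+9\varepsilon M^3|x-y|\,.
  \]
  Summing over $k$ yields $|x-y|\leq6M|G(x)-G(y)|$.  So $G$ has a
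  Lipschitz inverse on every subset of $P$ of diameter at most
  $r/(3M^2)$.  Extending this inverse to an interval places the subset
  on a Lipschitz curve.

  Case $n\geq4$.  Take $\delta$ from Lemma~\ref{l:approx}.  Choose
  $\varepsilon$ with $3\varepsilon(1+M/\delta)\leq\delta$, choose
  $d\in(0,d_n)$ with $\delta^{d-d_n}\leq2$, and put
  $\lambda_0=r/(1+M/\delta)$.  Suppose that $Q\subseteq P$ contains
  $x_0$ and has diameter at most $\lambda\leq\lambda_0$.  By
  (\ref{e:key}), Lemma~\ref{l:approx} applies to
  \[
    A=\frac{Q-x_0}{\lambda}\,,\qquad
    u(x)=\frac{G(x_0+\lambda x)-G(x_0)}{\lambda}\,.
  \]
  Thus, for some $\rho\in[\delta,\frac12]$, the set $Q$ splits into at
  most $\frac12\rho^{-d_n}\leq\rho^{-d}$ parts of diameter at most
  $\rho\lambda$.  Give $Q$ the label $\lambda$ and each part the label
  $\rho\lambda$.  Splitting does not increase the sum of the $d$-th
  powers of the labels.

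  Start with a set $Q$ of label $\lambda_0$, fix $\eta<\lambda_0$, and
  keep splitting every part whose label exceeds $\eta$.  The process
  ends, because each split at least halves the label.  All final
  labels exceed $\delta\eta$, so
  $N(Q,\eta)\leq(\lambda_0/(\delta\eta))^d$.  A bounded subset of $P$
  is a finite union of such sets $Q$, and therefore has upper box
  dimension at most $d$.
\end{proof}

We can now remove differentiability from the Gradient Theorem.

\begin{thm}[Gradient Theorem with Partial Derivatives]\label{t:grad}
  For every Lipschitz function $F:\R^n\to\R$ the set $X_F$ is thin.
  For every absolutely continuous path $\gamma$, the chain rule
  (\ref{e:chain}) holds at almost every $t$ such that
  $\gamma(t)\in D_F\setminus X_F$.  In particular, (\ref{e:grad}) holds
  if $\gamma(t)\in D_F\setminus X_F$ for almost every $t$.
\end{thm}

\begin{proof}
  For $n\leq2$, the last paragraph of the proof of
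  Proposition~\ref{p:path} shows that $X_F$ is empty.  Let $n\geq3$, let
  $L$ be a Lipschitz constant of $F$, and let $x$ and $\tau$ satisfy
  (\ref{e:exc}).  Choose an integer $M>L+|\nabla F(x)|+|\tau|+1$.  For
  rational vectors $a$ and $\tau'$ within distance $1$ of $\nabla F(x)$
  and $\tau$, the function $G(y)=F(y)-a\cdot y$ is $M$-Lipschitz,
  $|\tau'|\leq M$, and
  \begin{multline*}
    |G(x+s\tau'+he_i)-G(x)-s|\\
    \leq M|\tau'-\tau|\,|s|+|\nabla F(x)-a|\,(M|s|+|h|)+o(|s|+|h|)\,.
  \end{multline*}
  If $a$ and $\tau'$ are close enough, and $r$ is a small enough
  rational, then $x$ belongs to the set $P$ of
  Proposition~\ref{p:piece} for the data $M,G,\tau',r$.  There are
  countably many choices of $M,a,\tau',r$, so $X_F$ is thin.

  The statement on the chain rule is contained in
  Proposition~\ref{p:path}.  Integrating it gives (\ref{e:grad}),
  because $F\circ\gamma$ is absolutely continuous.
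\end{proof}

The following construction shows that $d_n$ cannot be lowered.

\begin{prop}\label{p:construct}
  Let $n\geq3$ and $\beta<d_n$.  There are a compact set
  $Z\subseteq[0,\frac14]^n$ containing $0$ and a Lipschitz function
  $H:\R^n\to\R$ with $D_H=\R^n$ such that:
  \begin{itemize}
  \item[(1)] $|H(z+s\one+he_i)-s|\leq h^2$ for all $z\in Z$, all
    $s,h\in\R$ and all $i$.
  \item[(2)] Every Borel set that contains almost every point of each
    line $z+\R\one$, $z\in Z$, has Hausdorff dimension at least
    $\beta$.
  \end{itemize}
  In particular $H(z+s\one)=s$ and $\nabla H(z+s\one)=0$ on all these
  lines.
\end{prop}

\begin{proof}
  Let $k$ be a large integer and $m_i=1+ik\,n!$ for $1\leq i\leq n$.
  These numbers are pairwise coprime.  Indeed, a prime dividing $m_i$
  and $m_j$ divides $(j-i)k\,n!$, hence divides $k\,n!$, which is
  impossible.  Put $R=m_1^{n-2}$ and $b=4R$.  Let $A$ be the set of
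  integer vectors $a$ such that $0\leq a_i<R$ and $m_i$ divides $a_i$
  for each $i$.  Define
  \[
    Z=\Bigl\{\sum_{l\geq1}b^{-l}a^{(l)}:a^{(l)}\in A\Bigr\}\,.
  \]
  The digits after the $l$-th contribute less than $b^{-l}/4$ to each
  coordinate.

  We check (\ref{e:code}) with $\tau=\one$ and $M=4R+1$.  Put
  $w=\pi_{ij}(z-z')$ and $D=|\pi_{ij}(z-z'-s\one)|$.  If $w=0$ then
  $|s|\leq D$.  Otherwise, let $l$ be the first position where the
  projected digits of $z$ and $z'$ differ, and let $\Delta\neq0$ be
  their difference.  The $n-2$ coordinates of $\Delta$ are not all
  equal.  A common value would be a nonzero multiple of $n-2$ of the
  moduli, hence at least $R$ in absolute value.  So two coordinates of
  $w$ differ by at least $b^{-l}/2$, and $D\geq b^{-l}/4$.  All
  coordinates of $w$ are at most $Rb^{-l}$ in absolute value.
  Therefore $|s|\leq D+Rb^{-l}\leq MD$.

  Now set $H_0(z+s\one+he_i)=s$ for $z\in Z$.  Given two points of this
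  form, apply a projection that deletes the coordinates in which their
  $h$-terms occur.  By (\ref{e:code}), their values of $s$ differ by at
  most $M$ times their distance.  So $H_0$ is well defined and
  $M$-Lipschitz, and we extend it to $\R^n$.

  It follows that $(z,s)\mapsto z+s\one$ is a bi-Lipschitz map from
  $Z\times\R$ onto the closed set $E=Z+\R\one$.  Let $\mu$ be the
  measure on $Z$ for which the digits are independent and uniform.
  Points whose first $l$ digits are not all the same are at least
  $\frac34b^{-l}$ apart.  Hence $\mu$ gives mass $O(\rho^\theta)$ to
  balls of radius $\rho$, where
  \[
    \theta=\frac{\log\#A}{\log b}
    \geq\frac{n\log(m_1^{n-3}/n)}{\log(4m_1^{n-2})}\,.
  \]
  Here we used $m_i\leq nm_1$.  The right side tends to $d_n-1$ as
  $k\to\infty$, so we may assume $\theta+1\geq\beta$.  The image in $E$
  of the product of $\mu$ and Lebesgue measure gives mass
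  $O(\rho^{\theta+1})$ to balls of radius $\rho$.  A set as in (2) has
  full measure by Fubini's theorem, which proves (2).

  It remains to make the partial derivatives exist everywhere.  Let
  $(\psi_l)_{l\geq1}$ be a locally finite smooth partition of unity on
  $\R^n\setminus E$, with compact supports in that set.  Let $H_l$ be a
  mollification of $H_0$ with
  \[
    \sup|H_l-H_0|\leq
    \frac{2^{-l}\min\{1,\dist(\supp\psi_l,E)^2\}}{1+\sup|\nabla\psi_l|}\,.
  \]
  Put $H=H_0$ on $E$ and $H=\sum_l\psi_lH_l$ elsewhere.  Then
  $|H-H_0|\leq\dist(\cdot,E)^2$.  This gives (1), the continuity of $H$,
  and $\nabla H=0$ on $E$.  Outside $E$ the function $H$ is smooth, and
  \[
    |\nabla H|=\Bigl|\sum_l\psi_l\nabla H_l
    +\sum_l(H_l-H_0)\nabla\psi_l\Bigr|\leq M+1\,.
  \]
  Splitting a segment at its first and last points in $E$, if any,
  shows that $H$ is $(M+1)$-Lipschitz.
\end{proof}

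We return to IG.  Let $B(F,p)$ be the set of inputs for which IG with
baseline $p$ is defined but not complete.

\begin{thm}\label{t:ig}
  The following statements hold.
  \begin{itemize}
  \item[(1)] For every Lipschitz $F:\R^n\to\R$ and every $p$, the set
    $B(F,p)$ is thin.  For $n=3$ it lies on countably many rays from
    $p$.
  \item[(2)] For every $n\geq3$ there are a Lipschitz function $F$ with
    $D_F=\R^n$ and a Borel cone $K$ of Hausdorff dimension $d_n$ such
    that, for the baseline $0$ and every input $q\in K$,
    \[
      \IG_1=\dots=\IG_n=0\qquad\text{and}\qquad F(q)-F(0)>0\,.
    \]
  \end{itemize}
  Hence for $n\geq3$ the largest Hausdorff dimension, and the largest
  packing dimension, of a set $B(F,p)$ is exactly $n-\frac{2}{n-2}$.
\end{thm}

\begin{proof}
  Proof of (1).  By Theorem~\ref{t:grad}, the ray from $p$ through any
  $q\in B(F,p)$ meets $X_F$ in a set of positive outer length.  This
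  settles $n\leq2$.  It also settles $n=3$, since a curve of finite
  length shares positive length with at most countably many rays from
  $p$.

  Let $n\geq4$.  Cover $X_F\setminus\{p\}$ by countably many compact
  sets $P$, each at some distance $c>0$ from $p$ and satisfying
  $N(P,\rho)=O(\rho^{-d})$ for some $d\in[1,d_n)$.  For one such $P$
  and an integer $l\geq1$, let $\Theta$ be the set of unit vectors whose
  rays from $p$ meet $P$ in length at least $1/l$.  Cover $P$ by
  $N(P,\rho)$ subsets of $P$ of diameter at most $\rho$.  Each of these
  rays meets at least $1/(l\rho)$ of the subsets.  Two rays whose
  directions are more than $\rho/c$ apart cannot meet the same subset.
  Hence $N(\Theta,\rho)=O(\rho^{1-d})$, and bounded parts of the union
  of these rays have upper box dimension at most $d$.  Countably many
  such unions cover $B(F,p)$.

  Proof of (2).  The coordinatewise logarithm maps rays from $0$ in the
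  positive orthant to lines parallel to $\one$, and it preserves the
  coordinate directions.  We use it to transfer
  Proposition~\ref{p:construct}.  For $k\geq1$ take $Z_k$ and $H_k$ from
  that proposition with $\beta=d_n-1/k$.  Let $\psi$ be a smooth
  function supported in $(-1,1)$ and equal to $1$ on
  $[-\frac12,\frac12]$.  For $x\in(0,\infty)^n$ and $y=\log x$, put
  \[
    f_k(x)=e^{H_k(y)}\prod_{i<n}\psi(y_i-y_n)\,,
  \]
  and put $f_k=0$ elsewhere.

  The support of $f_k$ lies in a closed cone that meets the boundary of
  the orthant only at $0$.  On the rest of that cone
  $|y_i-y_n|\leq1$, and $H_k(y)-y_n=H_k(y)-H_k(y_n\one)$ is bounded.
  So there $f_k=O(x_n)$, its local Lipschitz constant as a function of
  $y$ is $O(x_n)$, and that of $x\mapsto y$ is $O(1/x_n)$.  Thus $f_k$
  is Lipschitz on $\R^n$.  Its partial derivatives exist away from $0$
  by the one-variable chain rule, and at $0$ because $f_k$ vanishes on
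  the axes.  On the cone $\exp(Z_k+\R\one)$ we have $f_k>0$ and
  $\nabla f_k=0$.

  Let $T_k$ be the linear map that multiplies the first coordinate by
  $e^{3k}$, and define
  \[
    F=\sum_{k\geq1}c_k\,f_k\circ T_k^{-1}\,,\qquad
    K=\bigcup_{k\geq1}T_k\exp(Z_k+\R\one)\,.
  \]
  Here the $c_k>0$ are chosen so that the Lipschitz constants of the
  terms are summable.  All terms vanish at $0$, so the series converges
  to a Lipschitz function.  By dominated convergence its partial
  derivatives exist everywhere.  The supports of distinct terms meet
  only at $0$, so $F>0$ and $\nabla F=0$ on $K$.  For $q\in K$ and
  $t>0$ we have $tq\in K$, and all the integrals (\ref{e:ig}) vanish.
  Finally, $T_k\circ\exp$ is a diffeomorphism, so $K$ has Hausdorff
  dimension at least $d_n-1/k$ for every $k$.  By part (1) the
  dimension equals $d_n$.
\end{proof}

The same propositions, used in one more dimension, answer a question
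that involves no path.  Let $S_F$ be the set of points $x\in D_F$ at
which, for some $v$, the two-sided directional derivative
$\partial_vF(x)$ exists and differs from $\nabla F(x)\cdot v$.

\begin{thm}\label{t:dir}
  Let $F:\R^n\to\R$ be Lipschitz.  If $n=2$, then $S_F$ is countable.
  If $n\geq3$, then $S_F$ is a countable union of sets of upper box
  dimension less than $n-\frac{2}{n-1}$, and for some $F$ it has
  Hausdorff dimension $n-\frac{2}{n-1}$.
\end{thm}

\begin{proof}
  Note that $n-\frac{2}{n-1}=d_{n+1}-1$.  Let $x\in S_F$, and rescale
  $v$ so that $\partial_vF(x)=\nabla F(x)\cdot v+1$.  For rational
  vectors $a$ and $v'$ within distance $1$ of $\nabla F(x)$ and $v$, put
  \[
    g(y)=F(y)-a\cdot y\,,\qquad G(y,u)=u-g(y+uv')\,,\qquad
    \tau=(-v',1)\,.
  \]
  A single integer $M$ bounds $|\tau|$ and the Lipschitz constant of
  $G:\R^{n+1}\to\R$ for all these choices.  We have
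  $G(\xi+s\tau)=G(\xi)+s$ for all $\xi$.  So at the point $(x,0)$ the
  left side of (\ref{e:piece}) is $|g(x+he_i)-g(x)|$ for $i\leq n$, and
  $|g(x+hv')-g(x)-h|$ for $i=n+1$.  Both are at most
  $\varepsilon(n+1,M)|h|$ for $|h|\leq r$, if $a$ and $v'$ are close
  enough and $r$ is a small enough rational.

  Thus $(x,0)$ lies in one of countably many sets $P$ from
  Proposition~\ref{p:piece}.  Each is invariant under translation along
  its $\tau$, so $P=(P_0\times\{0\})+\R\tau$ with
  $P_0\subseteq\R^n$.  For $n=2$ the set $P$ has $\sigma$-finite length,
  so $P_0$ is countable.  For $n\geq3$, bounded parts of $P_0$ have
  upper box dimension less than $d_{n+1}-1$, because taking the product
  with an interval raises that dimension by one.

  For sharpness, take $Z$ and $H$ from Proposition~\ref{p:construct} in
  $\R^{n+1}$, with $\beta<d_{n+1}$, and put $f(y)=H(y,0)$.  The compact
  set $S=\{y:(y,0)\in Z+\R\one\}$ has Hausdorff dimension at least
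  $\beta-1$, since $Z+\R\one$ is a linear image of $S\times\R$.  Let
  $v=(1,\dots,1)\in\R^n$.  We have
  $(y+hv,0)=(y,0)+h\one-he_{n+1}$, so $\nabla f=0$ and
  $\partial_vf=1$ on $S$.  Multiply $f$ by a smooth cutoff equal to $1$
  near $S$, and by a constant that makes it $1$-Lipschitz.  Do this for
  a sequence $\beta\to d_{n+1}$, and add translates of the resulting
  functions with widely separated supports.
\end{proof}

We record two consequences for attribution methods.  The first
concerns averages over paths, such as Expected Gradients \cite{erion},
which is IG with a random baseline.

\begin{cor}
  Let $F$ be Lipschitz, and let $\gamma$ be a random absolutely
  continuous path.  Suppose that, for almost every $t$, the law of
  $\gamma(t)$ vanishes on compact thin sets.  Then, with probability
  one, (\ref{e:grad}) holds if its integrand is defined almost
  everywhere.

  In particular, let $n\geq4$, fix an input, and draw the baseline from
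  a law that gives mass $O(\rho^\beta)$ to all balls of radius $\rho$.
  If $\beta\geq d_n$, then almost surely IG is complete if it is
  defined.  For each $\beta\in(0,d_n)$ there are such a law, an input
  and a Lipschitz $F$ for which IG is almost surely defined and not
  complete.
\end{cor}

\begin{proof}
  Cover $X_F$ by countably many compact thin sets.  By Fubini's theorem
  the path almost surely spends no time in them, and
  Theorem~\ref{t:grad} applies.  For a random baseline and $t<1$, the law
  of $\gamma(t)$ is a scaled copy of the law of the baseline.  If
  $\beta\geq d_n$ it therefore vanishes on thin sets.  For the last
  statement take $F$ and $K$ from Theorem~\ref{t:ig}, the input $0$, and
  a law on $K$ given by Frostman's lemma.
\end{proof}

The second identifies the paths that need no exceptional set.

\begin{cor}
  For a continuously differentiable path $\gamma$ whose coordinates are
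  monotonic, the following statements are equivalent:
  \begin{itemize}
  \item[(1)] At every time, at most two coordinates of $\gamma'$ are
    nonzero.
  \item[(2)] Equation (\ref{e:grad}) holds for every Lipschitz $F$ such
    that $\gamma(t)\in D_F$ for almost every $t$.
  \end{itemize}
\end{cor}

\begin{proof}
  Proposition~\ref{p:path} gives (1) $\Rightarrow$ (2).  If (1) fails,
  then three coordinates of $\gamma'$, say the first three, do not
  vanish on an interval $[t_1,t_2]$ with $t_1<t_2$.  For $i\leq3$ let
  $\varphi_i$ be the inverse of $\gamma_i$ on that interval, extended
  continuously to $\R$ by constants.  It is Lipschitz.  By monotonicity,
  $\varphi_i(\gamma_i(t))$ is the point of $[t_1,t_2]$ nearest to $t$.
  Hence $F(x)=\med(\varphi_1(x_1),\varphi_2(x_2),\varphi_3(x_3))$ has
  $\nabla F=0$ along $\gamma$, while
  $F(\gamma(1))-F(\gamma(0))=t_2-t_1$.
\end{proof}

For comparison, we compute the corresponding dimension for finite
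networks made of affine, ReLU and max pooling layers.

\begin{example}\label{x:relu}
  Such a network is continuous, and affine on each cell of a finite
  arrangement of hyperplanes.  Near a point $x_0$ that lies on exactly
  one hyperplane, with normal $\nu$, it is an affine function plus
  $c\,|\nu\cdot(x-x_0)|$.  If $x_0\in D_F$ then $c=0$.  So $F$ is
  differentiable at every point of $D_F$ outside the pairwise
  intersections of the hyperplanes.  By the Gradient Theorem of
  \cite{lerma}, a segment on which IG is defined and not complete shares
  positive length with one of these intersections, and hence lies in
  it.  Thus $B(F,p)$ has dimension at most $n-2$.  For $n\geq3$ this is
  attained with $p=0$ by the network
  \[
    \med(x_1,x_2,x_3)=x_1+x_2+x_3-\max(x_1,x_2,x_3)+\max(-x_1,-x_2,-x_3)\,,
  \]
  at the inputs with $q_1=q_2=q_3\neq0$.  Note that $n-2=d_n$ only for
  $n=3$.
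\end{example}

Two counterexamples mark the limits of Theorem~\ref{t:grad}.  The
first shows that the chain rule cannot be strengthened to
differentiability.

\begin{counterex}\label{c:diff}
  Let $n\geq2$, and let $C$ be the Cantor set obtained by repeatedly
  removing a fixed small middle fraction of each interval.  Put
  $F(x)=\min\{\dist(x_1,C),\dist(x_2,C)\}$.  On
  $C\times C\times\R^{n-2}$ both $F$ and $\nabla F$ vanish.  However,
  there is $c>0$ such that $F$ reaches the value $c\rho$ within distance
  $\rho$ of each of these points, for all small $\rho$.  So $F$ is
  differentiable at none of them, and they form a set of dimension as
  close to $n$ as we wish.
\end{counterex}

The second shows that continuity cannot replace the Lipschitz
condition, even when the function is affine along every path in
question.

\begin{counterex}
  Let $n\geq4$ and $d_n/n<\theta<1$.  Keleti \cite{keleti} constructed a
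  compact set $C\subseteq\R$ of Hausdorff dimension $1$ that meets each
  of its nontrivial translates in at most one point.  By Frostman's
  lemma, $C$ contains disjoint compact sets $C_1,\dots,C_n$ that carry
  probability measures giving mass $O(\rho^\theta)$ to intervals of
  length $\rho$.  Let $Z=C_1\times\dots\times C_n$.

  For $z,z'\in Z$, no two coordinates of $z-z'$ have the same nonzero
  value.  Since $n-2\geq2$, the rule $F(z+s\one+he_i)=s$, for
  $|s|,|h|\leq1$, is well defined.  It is continuous because the
  parameters range over a compact set.  Extend $F$ continuously to
  $\R^n$.  The chain rule fails at every point of each segment
  $z+[0,1]\one$.  Convolving the product measure on $Z$ with the uniform
  measure on $[0,1]\one$ gives a measure with mass $O(\rho^{n\theta})$
  on balls of radius $\rho$.  As $n\theta>d_n$, no thin set contains
  almost every point of each of these segments.
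\end{counterex}

\section{Conclusions}

For Lipschitz functions, the premise of differentiability along the
path can be replaced with existence of the partial derivatives, apart
from one exceptional set that serves for all paths.  This set is empty
in the plane and lies on countably many curves in $\R^3$.  For
$n\geq4$ it has zero Hausdorff measure in dimension
$n-\frac{2}{n-2}$.  The same bounds hold for the inputs at which IG is
defined but not complete, and the dimension is attained by a function
whose partial derivatives exist everywhere.

For $n\geq4$ the extremal functions are not finite ReLU networks, for
which the sharp dimension is $n-2$.  Our results on $B(F,p)$ also keep
one endpoint of the path fixed.  We have not determined, for
$n\geq4$, the largest dimension of the set of pairs of baseline and
input at which completeness fails.

\end{document}
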